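# Convergence and nonconvergence of the constant-step Primal-Dual Hybrid Gradient algorithm on $\ell_0$ and Potts problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the Primal-Dual Hybrid Gradient (PDHG) algorithm with constant step sizes for a smooth function plus a weighted $\ell_0$ penalty composed with an arbitrary matrix $K$. We construct one Potts denoising problem, on a weighted graph, which has a bounded nonconvergent run for every extrapolation parameter $\theta\in[0,1]$ and all step sizes with $st\|K\|^2\le4$. The same problem defeats ADMM with every fixed penalty. This disproves a published precompact convergence theorem, and shows that neither smaller steps, extrapolation nor a strongly convex data term can repair it. We also prove that unequal dual steps do repair it. With $\theta=1$, suitably graded constant dual steps and a small primal step, the algorithm converges for every $K$ and every coercive semi-algebraic data term with Lipschitz gradient. For $\frac\lambda2\|Ax-b\|^2+\|Kx\|_0$, with any $A$ and $K$, it converges linearly to a local minimizer from every starting point. The grading is not explicit and may be very steep.

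*Key words:* Primal-Dual Hybrid Gradient algorithm, ADMM, Potts model, $\ell_0$ regularization, nonconvex optimization, convergence analysis

## 1. Introduction

The subject of this paper is the problem

$$\min_x\ \Phi(x):=f(x)+\sum_{i=1}^m w_i\,|K_ix-c_i|_0, \tag{1}$$

where $w_i>0$, the $K_i$ are blocks of rows of a matrix $K$, and $|y|_0$ equals $0$ for $y=0$ and $1$ otherwise. It includes the analysis sparsity model $\frac\lambda2\|Ax-b\|^2+\|Kx\|_0$. When $K$ is the incidence matrix of a graph and $c=0$, it is the Potts model of image segmentation. In both cases the rows of $K$ are usually linearly dependent.

The Primal-Dual Hybrid Gradient (PDHG) algorithm [2] was carried over to nonconvex penalties in [3, 4]. For (1) it reads

$$\begin{cases} y_i^{k+1}\in\arg\min_y\left\{w_i|y|_0-\langle q_i^k,y\rangle+\frac{s_i}2\|y-K_i\bar x^k+c_i\|^2\right\},\\ q_i^{k+1}=q_i^k+s_i(K_i\bar x^k-c_i-y_i^{k+1}),\\ x^{k+1}=\arg\min_x\left\{f(x)+\langle q^{k+1},Kx\rangle+\frac1{2t}\|x-x^k\|^2\right\},\\ \bar x^{k+1}=x^{k+1}+\theta(x^{k+1}-x^k),\end{cases} \tag{2}$$

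with $\bar x^0=x^0$. The standard method uses equal dual steps $s_i=s$. Unequal ones are the diagonal preconditioning of [5].

Sun, Barrio, Cheng and Jiang [1] asked whether *precompact convergence* holds, that is, whether every bounded run converges. Their Theorem 3.7 asserts this for all semi-algebraic problems when $\theta=0$ and $st\|K\|^2<1/2$, and their test problem is the analysis sparsity model. The theorem is quoted in the survey [6]. However, the right-hand side of identity (19) in [1] has the wrong sign, so the descent lemma is not established. It is classical that the scheme with $\theta=0$ can oscillate on linear programs [7]. In the convex case this is cured by extrapolation [2] or by strong convexity [7], which leaves the real question open: do constant steps work for (1)?

The available theory does not decide this. The convergence theorem of [4] requires a convex total energy. Analyses of the Alternating Direction Method of Multipliers (ADMM) and its linearized forms assume that $K$ is surjective, or a similar range condition [8, 9, 10]. The Potts solver of [11] has a penalty tending to infinity. Atenas and Solodov [12] use vanishing steps and need locally Lipschitz, Clarke regular functions. Closest to our question, Lin, Yang, Chen and Ma [13] prove convergence of fixed-penalty ADMM for Lipschitz prox-regular regularizers under a subtransversality condition, which excludes (1). They also construct a loss on a Stiefel manifold for which all large penalties fail. Cycles are known as well for feasibility problems involving a finite set [14].

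We answer the question in two parts.

* **Equal dual steps can fail, whatever their size** (Theorem 4.3). There is a single weighted Potts problem with $f(x)=\frac12\|x-b\|^2$ that has a bounded nonconvergent run for all $\theta\in[0,1]$ and all $s,t$ with $st\|K\|^2\le4$. The starting point depends on the steps. ADMM fails on it for every penalty (Corollary 4.4). PDHG also fails on an instance of the test problem of [1], for an open set of primal starting points (Corollary 4.5).
* **Graded dual steps work for every $K$** (Theorems 3.5 and 3.6). Let $\theta=1$. There are numbers $d_1\gg\dots\gg d_m>0$, depending only on $K$ and $w$, with the following property. If $s_i=d_i^2/t$ and $t$ is small, then (2) converges whenever $f$ is coercive and semi-algebraic with Lipschitz gradient. For least squares with $c=0$, one choice of steps gives linear convergence from every starting point. Boundedness is not assumed.

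Both parts use the same feature of (2). Each multiplier accumulates its residual and is reset to zero at a threshold, somewhat like a reset integrator in control [15]. With equal steps, these resets can drive a self-sustained sequence of pulses. With graded steps, each block sees the stronger blocks as linear constraints and the weaker ones as noise.

Section 2 collects the preliminaries. Section 3 proves convergence for graded steps, Section 4 constructs the counterexample, and Section 5 concludes.

## 2. Preliminaries

### 2.1. Subdifferentials and thresholding

For $I\subseteq\{1,\dots,m\}$ let $S_I=\{x:K_ix=c_i\text{ for }i\in I\}$, and let $I(x)=\{i:K_ix=c_i\}$. Near $x$, the penalty in (1) is constant on $S_{I(x)}$ and is larger by at least $\min w_i$ elsewhere. Hence, for $f\in C^1$, the Fréchet and limiting subdifferentials both equal

$$\partial\Phi(x)=\nabla f(x)+\sum_{i\in I(x)}\operatorname{ran}K_i^\top. \tag{3}$$

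A point is *critical* if this set contains $0$. For the same reason, a minimizer of a continuous $f$ over some $S_I$ is a local minimizer of $\Phi$.

Put $v=q_i^k+s_i(K_i\bar x^k-c_i)$. The first two lines of (2) give one of two outcomes:

$$\begin{aligned}&\textit{closed:}&&y_i^{k+1}=0,\quad q_i^{k+1}=v,&&\|v\|\le\sqrt{2s_iw_i};\\ &\textit{open:}&&y_i^{k+1}=v/s_i,\quad q_i^{k+1}=0,&&\|v\|\ge\sqrt{2s_iw_i}.\end{aligned} \tag{4}$$

We say that block $i$ is closed or open at index $k+1$. A *switch* is a change of this status.

### 2.2. Kurdyka-Łojasiewicz functions

Let $J$ be a $C^1$ semi-algebraic function on an affine space, $\Omega$ a compact set and $J_*\in\mathbb R$. The Łojasiewicz inequality, in its uniform form [16], provides $C>0$ and $\vartheta\in(0,1)$ such that $|J(u)-J_*|^\vartheta\le C\|\nabla J(u)\|$ whenever $u\in\Omega$ and $J(u)$ is close enough to $J_*$. The next lemma is the usual consequence [16, 17].

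**Lemma 2.1.** *Let $J$ be $C^1$ and bounded below. Suppose that $\delta_k\ge0$ and, for some $a,b>0$,*

$$J(u^k)-J(u^{k+1})\ge a\delta_{k+1}^2,\qquad\|\nabla J(u^k)\|\le b\delta_k.$$

*If $J$ is semi-algebraic and $\{u^k\}$ is bounded, then $\sum\delta_k<\infty$. If $J$ is a convex quadratic, then $\delta_k\to0$ geometrically.*

*Proof.* In the first case put $r_k=J(u^k)-\lim J(u^k)$. We may assume $r_k>0$ for all $k$. For large $k$, concavity and the Łojasiewicz inequality give

$$r_k^{1-\vartheta}-r_{k+1}^{1-\vartheta}\ge c\,\delta_{k+1}^2/\delta_k\ge c(2\delta_{k+1}-\delta_k),$$

and we sum over $k$. In the second case $r_k:=J(u^k)-\min J\le C\delta_k^2$, so $r_k-r_{k+1}\ge cr_{k+1}$. □

## 3. Convergence analysis

Throughout this section $\theta=1$, $s_i=d_i^2/t$ and $\sum d_i^2\|K_i\|^2<1$. The function $f$ is bounded below with $L$-Lipschitz gradient, and $tL\le1/2$. Ties in (4) are resolved arbitrarily. Define

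$$X=x/\sqrt t,\quad Q_i=q_i/\sqrt{s_i},\quad Y_i=\sqrt{s_i}\,y_i,\quad H^k=\sqrt t\,\nabla f(x^k),\quad T_i=\sqrt{2w_i}.$$

Then (2) becomes

$$\begin{aligned}Q_i^{k+1}+Y_i^{k+1}&=Q_i^k+d_i\big(K_i\bar X^k-c_i/\sqrt t\big),\\ X^{k+1}&=X^k-\sum_id_iK_i^\top Q_i^{k+1}-H^{k+1}.\end{aligned} \tag{5}$$

A closed block has $Y_i=0$ and $\|Q_i\|\le T_i$. An open block has $Q_i=0$ and $\|Y_i\|\ge T_i$.

If block $i$ is closed at an index $k+1\ge2$, then $\|K_i\bar x^k-c_i\|\le2T_i\sqrt t/d_i$. The residual of an inconsistent linear system is bounded away from zero. So for $t$ small in terms of $K,c,w,d$, which we always assume,

$$S_I\ne\emptyset\quad\text{whenever all blocks of $I$ are closed at some index }k\ge2. \tag{6}$$

Suppose $S_I\ne\emptyset$. Let $E=(d_iK_i)_{i\in I}$, let $\hat x^k$ be the projection of $x^k$ onto $S_I$, and put

$$z^k=(x^k-\hat x^k)/\sqrt t,\qquad p^k=Q_I^k,\qquad r^k=Y_I^k.$$

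Let $h^k$ be the projection of $H^k+\sum_{j\notin I}d_jK_j^\top Q_j^k$ onto $\operatorname{ran}E^\top$. For $k\ge1$, with a superscript $+$ denoting the next index, (5) gives

$$p^++r^+=p+E(z-E^\top p-h),\qquad z^+=z-E^\top p^+-h^+. \tag{7}$$

We first study (7) for any matrix with $\|E\|\le1$. We use the following variant of the usual PDHG metric [18]:

$$V(z,p)=\|z\|^2+\|p\|^2-\tfrac12\|E^\top p\|^2.$$

Write $p=p_R+p_N$ with $p_R\in\operatorname{ran}E$ and $p_N\in\ker E^\top$. Set $[z,p]=V(z,p_R)^{1/2}$, so that $V=[z,p]^2+\|p_N\|^2$.

**Lemma 3.1.** *There are $\alpha,C>0$ and $\rho\in(0,1)$, depending only on $E$, with the following properties. Let (7) hold with $\|h\|,\|h^+\|\le B$, and put $\Delta=\|E^\top p\|+\|Ez-r^+\|$. Then*

$$V(z^+,p^+)-V(z,p)\le-2\langle p^+,r^+\rangle-2\langle h^+,z^+\rangle-\alpha\Delta^2+CB^2. \tag{8}$$

*If $z,h,h^+\in\operatorname{ran}E^\top$, then also*

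$$[z^+,p^+]\le\rho[z,p]+C(B+\|r^+\|), \tag{9}$$

*and $V$ increases by at most $CB^2$ in total over any number of consecutive such steps with $r^+=0$.*

*Proof.* Let $(\tilde z,\tilde p)$ be the result of (7) with the same $r^+$ and with $h=h^+=0$. Put $a=\tilde p-p=Ez-r^+-EE^\top p$. Then $z=\tilde z+E^\top\tilde p$ and $E\tilde z=r^++a-EE^\top a$. Expanding squares gives

$$V(\tilde z,\tilde p)-V(z,p)=-2\langle\tilde p,r^+\rangle-\tfrac14\|E^\top(\tilde p+p)\|^2-\|a\|^2+\tfrac34\|E^\top a\|^2.$$

The last three terms sum to at most $-\frac14(\|E^\top(2p+a)\|^2+\|a\|^2)\le-2\alpha\Delta^2$.

Next, $p^+=\tilde p-Eh$ and $z^+=\tilde z+E^\top Eh-h^+$. Therefore

$$V(z^+,p^+)-V(\tilde z,\tilde p)=2\langle E\tilde z,Eh\rangle-2\langle z^+,h^+\rangle+O(B\|E^\top\tilde p\|+B^2),$$

while $\langle\tilde p,r^+\rangle=\langle p^+,r^+\rangle+\langle Eh,r^+\rangle$. Since $\|E\tilde z-r^+\|+\|E^\top\tilde p\|\le C\Delta$, Young's inequality yields (8).

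Now let $z\in\operatorname{ran}E^\top$. If $r^+=0$, then $p_N^+=p_N$ and $\Delta\ge c[z,p]$. So (8) gives (9) when $r^+=0$ and $B=0$, and the general case follows by linearity. Finally, along steps with $r^+=0$, (9) keeps $[z,p]$ below the larger of its initial value and $CB/(1-\rho)$. □

The next lemma is the core of the argument. A weak block, coupled to blocks that stay closed, can switch only a bounded number of times, whatever small noise acts on it.

**Lemma 3.2.** *Let $E_0$, possibly empty, satisfy $\|E_0\|<1$. Let $A$ be a matrix and $T,\bar T>0$. There is $d_0>0$ such that each $d\in(0,d_0]$ admits $B>0$ and $N\in\mathbb N$ with the following property.*

*Consider a solution of (7) on an interval of indices, with $E=\binom{E_0}{dA}$, $p^k=(p_0^k,Q^k)$ and $r^k=(0,Y^k)$. Assume that $z^k,h^k\in\operatorname{ran}E^\top$, $\|h^k\|\le B$ and $\|p^k\|\le\bar T$. Assume also that each index is either closed ($Y^k=0$, $\|Q^k\|\le T$) or open ($Q^k=0$, $\|Y^k\|\ge T$). Then there are at most $N$ switches.*

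*Proof.* In Steps 1–3 the constants do not depend on $d$, and $d$ is taken small enough for the stated inequalities and for $\|E\|\le1$.

*Step 1: the strong blocks relax.* Let $\Pi$ be the projection onto $\ker E_0$. The pair $(z^k-\Pi z^k,p_0^k)$ solves (7) for $E_0$, with $r=0$ and with noise of norm at most $B+d\|A\|\|Q^k\|$. Let $\sigma_k$ be its seminorm $[\cdot,\cdot]$, and let $\rho$ be the constant in (9) for $E_0$. Choose $n$ with $\rho^n\le d^2$, and require $B\le d^2/(n+2)$.

The first equation of (7) bounds $E_0z$, so $\sigma_k\le C$ initially. By (9), $\sigma_k\le Cd$ after $n$ steps, and $\sigma_k\le Cd^2$ if $k-n,\dots,k$ are all open. We discard the first $n+2$ indices. Define

$$u^k=Q^{k+1}+Y^{k+1}-Q^k=dA(z^k-E^\top p^k-h^k),\qquad\hat u^k=dA\Pi z^k.$$

The bounds on $\sigma_k$ give

$$\|u^k-\hat u^k\|\le Cd^2,\qquad\|u^k-\hat u^k\|\le Cd^3\ \text{ if }k-n,\dots,k\text{ are open}. \tag{10}$$

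With $G=A\Pi A^\top$, the second equation of (7) gives

$$\hat u^{k+1}=\hat u^k-d^2GQ^{k+1}-dA\Pi h^{k+1}. \tag{11}$$

*Step 2: a closed step moves $\hat u$ inward.* We claim that there is $\gamma>0$ such that

$$k+1\text{ closed and }\|\hat u^k\|\ge0.9T\quad\Longrightarrow\quad\|\hat u^{k+1}\|\le\|\hat u^k\|-\gamma d^2. \tag{12}$$

Indeed, $u^{k-2}$, $u^{k-1}$ and $u^k$ all equal $\hat u^k+O(d^2)$. Suppose that $k$ is closed. If $k-1$ is open, then $Q^{k+1}=u^{k-1}+u^k$ has norm greater than $T$. If $k-1$ is closed, then $Q^{k+1}-Q^{k-2}=u^{k-2}+u^{k-1}+u^k$ has norm greater than $2T$. Both are impossible.

Hence $k$ is open, $Q^{k+1}=u^k$, and $\hat u^{k+1}=\hat u^k-d^2G\hat u^k+O(d^3)$. The vector $\hat u^k$ lies in $\operatorname{ran}(A\Pi)=\operatorname{ran}G$, where $G$ is positive definite. This proves (12). If $G=0$, then $\hat u^k=0$ and (12) is vacuous.

*Step 3: there is at most one long open run.* Call a maximal run of open indices *long* if it has at least $n+2$ elements. Suppose a long run ends at $k$ and $k+1$ is closed. Then $\|u^k\|=\|Q^{k+1}\|\le T$, so $\|\hat u^k\|\le T+Cd^3$ by (10). Using (12), or (11) if $\|\hat u^k\|<0.9T$, we obtain

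$$\|\hat u^j\|\le T-\gamma d^2/2 \tag{13}$$

for $j=k+1$.

Suppose (13) holds at a closed index $j$. During up to $n+2$ subsequent open indices, (11) changes $\hat u$ by at most $Cd^3$. If $j+1,\dots,j+n+2$ were all open, (10) would give $\|Y^{j+n+2}\|=\|u^{j+n+1}\|<T$, a contradiction. So the next closed index $j'$, if there is one, satisfies $j'\le j+n+2$ and $\|\hat u^{j'-1}\|\le T$. By (12) or (11), inequality (13) holds at $j'$. By induction, no further long run occurs.

*Step 4: counting the short runs.* It remains to bound the switches on an interval without a long run. Constants $C_d$ may now depend on $d$, but not on $B$. Just before a closed index, the first equation of (7) bounds $Ez$, and hence $z$. The increments of $z$ are bounded. Thus $\|z^k\|$ and $V_k=V(z^k,p^k)$ are at most $C_d$ from the first closed index on.

Call $j$ an *opening* if $j$ is closed and $j+1$ is open. Let $\Delta_k$ be the quantity $\Delta$ for the step from $k$ to $k+1$. Writing

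$$r^{j+1}-r^j=(r^{j+1}-Ez^j)+E(z^j-z^{j-1})+(Ez^{j-1}-r^j),$$

we get $T\le\Delta_j+\Delta_{j-1}+B$. So $\Delta_j^2+\Delta_{j-1}^2\ge T^2/8$ when $B\le T/2$.

Let $j<j'$ be successive openings, and note that $\langle p^k,r^k\rangle=0$ always. Between $j+1$ and $j'+1$, apply (8) to the last two steps and to the at most $n$ other steps that end at an open index. Apply the last assertion of Lemma 3.1 to the remaining steps. This gives

$$V_{j'+1}\le V_{j+1}-\alpha T^2/8+C_dB.$$

For small $B$ the decrease is at least $\alpha T^2/16$. Since $0\le V_k\le C_d$, the number of openings is bounded. □

We now choose $d_1,\dots,d_m$ in this order. Suppose that $d_j$ and $B_j$ are known for $j<i$. For each $I\subseteq\{1,\dots,i-1\}$ consider Lemma 3.2 with

$$E_0=(d_jK_j)_{j\in I},\qquad A=K_i,\qquad T=T_i,\qquad\bar T^2=\textstyle\sum_jT_j^2.$$

Take any $d_i>0$ that is below all the resulting numbers $d_0$ and satisfies

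$$\sum_{j\le i}d_j^2\|K_j\|^2<1,\qquad d_i\|K_i\|T_i\le\frac{B_j}{2m}\quad(j<i). \tag{14}$$

Let $B_i$ be the smallest $B$, and $N_i$ the largest $N$, that the lemma provides for these sets $I$ and $d=d_i$. We call a sequence obtained in this way **graded**. The construction involves only $K$ and $w$.

**Lemma 3.3.** *Let $d$ be graded, and put $B_*=\frac12\min B_i$ and $N_*=\prod(N_i+2)$. Any interval of indices $k\ge1$ on which $\|H^k\|\le B_*$ splits into at most $N_*$ intervals on which no block switches.*

*Proof.* Consider a subinterval on which blocks $1,\dots,i-1$ do not switch, and let $I$ be the closed ones among them. If block $i$ is open at every index but the first, it switches at most once. Otherwise $S_{I\cup\{i\}}\ne\emptyset$ by (6), and (7) holds for $I\cup\{i\}$.

The open blocks $j<i$ contribute nothing to the noise. By (14), the blocks $j>i$ contribute at most $B_i/2$. So Lemma 3.2 allows at most $N_i$ switches of block $i$. The claim follows by induction on $i$. □

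Between switches, the algorithm is a descent method.

**Lemma 3.4.** *Let $S_I\ne\emptyset$, and let $I$ be the set of closed blocks at both $k\ge1$ and $k+1$. With $\dagger$ denoting the pseudoinverse, put*

$$e_k=\sqrt t\,\big[z^k,\ p^k+(E^\top)^\dagger H^k\big],\qquad\mathcal L_k=f(\hat x^k)+e_k^2.$$

*Then $\|x^k-\hat x^k\|\le e_k$. Moreover, there is $\beta>0$ such that, for $t$ small in terms of $K,d,L$,*

$$\mathcal L_k-\mathcal L_{k+1}\ge\beta\big(\|\hat x^{k+1}-\hat x^k\|^2+e_{k+1}^2\big). \tag{15}$$

*Proof.* The first claim holds because $[z,p]\ge\|z\|$. Let $\Pi$ be the projection onto $\ker E$. The open blocks have zero multipliers, so

$$a:=\hat x^{k+1}-\hat x^k=-t\,\Pi\nabla f(x^{k+1}). \tag{16}$$

The pair in the definition of $e_k$ solves (7) with no noise and with $r^+=(E^\top)^\dagger(H^k-H^{k+1})$. By (9),

$$e_{k+1}\le\rho e_k+Ct\|x^{k+1}-x^k\|\le\rho e_k+Ct(\|a\|+e_k+e_{k+1}).$$

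For small $t$ this implies $(1+2\beta)e_{k+1}^2\le e_k^2+\|a\|^2$, with $\beta$ depending only on $\rho$. On the other hand, (16) gives

$$f(\hat x^{k+1})-f(\hat x^k)\le\langle\nabla f(\hat x^{k+1}),a\rangle+\tfrac L2\|a\|^2\le-\Big(\frac1t-\frac L2\Big)\|a\|^2+Le_{k+1}\|a\|.$$

Adding the two estimates and using Young's inequality proves (15). □

**Theorem 3.5** (Convergence result)**.** *Let $K,c,w$ be arbitrary and let $d$ be graded. Let $f$ be bounded below with Lipschitz gradient, and let $F\in\mathbb R$. There is $t_0>0$ such that the following holds for $t\le t_0$. Every run of (2) with $\theta=1$, $s_i=d_i^2/t$ and $f(x^0)\le F$ has these properties.*

1. *The support of $y^k$ changes fewer than $N_*$ times, $f(x^k)\le F+1$ for all $k$, and every cluster point of $\{x^k\}$ is critical for $\Phi$.*
2. *If $f$ is semi-algebraic and $\{x^k\}$ is bounded, then $(x^k,y^k,q^k)$ has finite length and converges. Boundedness is automatic for coercive $f$.*
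3. *If $f$ is a convex quadratic, then $(x^k,y^k,q^k)$ converges R-linearly, and $\lim x^k$ is a local minimizer of $\Phi$.*

*Proof.* (1) Constants here do not depend on $t$ or on the run. Suppose $k_1$ is the first index with $f(x^{k_1})>F+1$. The inequality

$$\|\nabla f\|^2\le2L(f-\inf f) \tag{17}$$

bounds $\nabla f(x^k)$ for $k<k_1$. Since $\|Q_i^{k+1}\|\le T_i$ and $tL\le1/2$, (5) gives $\|x^{k+1}-x^k\|\le C\sqrt t$ for these $k$. Thus $\|H^k\|\le C\sqrt t\le B_*$ up to $k_1$, and each step changes $f$ by at most $C\sqrt t$.

By Lemma 3.3, $[1,k_1]$ splits into at most $N_*$ intervals without switches. On such an interval with at least two indices, (6) applies and (7) bounds $z^k$. Hence $e_k\le C\sqrt t$ and $|\mathcal L_k-f(x^k)|\le C\sqrt t$. By (15), $f$ increases by at most $C\sqrt t$ across the interval. Altogether $f(x^{k_1})\le F+CN_*\sqrt t$, which is a contradiction for small $t$.

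So the bounds hold for all $k$, and Lemma 3.3 applies to the whole run. Let $I$ be the final set of closed blocks, and put $\delta_k=\|\hat x^k-\hat x^{k-1}\|+e_k$. By (15), $\delta_k\to0$. By (16), a cluster point $x^*$ lies in $S_I$ and satisfies $\Pi\nabla f(x^*)=0$. It is critical by (3).

(2) and (3). Consider $J(x,e)=f(x)+e^2$ on $S_I\times\mathbb R$. By (16), $\|\nabla J(\hat x^k,e_k)\|\le(1/t+L+2)\delta_k$. Together with (15), this allows us to use Lemma 2.1. Thus $\delta_k$ is summable in case (2) and decays geometrically in case (3). The assertions on $x^k$ follow.

For the multipliers, $p_N^k$ is eventually constant and $\|p_R^k+(E^\top)^\dagger H^k\|\le Ce_k/\sqrt t$. This gives the assertions on $q^k$, and the second line of (2) gives those on $y^k$. In case (3) the limit minimizes $f$ on $S_I$, so it is a local minimizer of $\Phi$. □

**Theorem 3.6** (Global convergence)**.** *In Theorem 3.5, assume in addition that $f$ is convex and $c=0$. Then there are $F$ and $t_0$, independent of the starting point, such that the conclusions hold for a tail of every run.*

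*In particular, for any $A,K,b$ and $\lambda>0$ there are constant steps $s_1,\dots,s_m,t$ for which every run of (2) with $\theta=1$ converges R-linearly to a local minimizer of $\frac\lambda2\|Ax-b\|^2+\|Kx\|_0$.*

*Proof.* We may assume $\inf f=0$. Since $c=0$, the variables $(X,Q,Y,H)$ solve (7) with $E=(d_iK_i)_{i\le m}$. We have $\langle Q^k,Y^k\rangle=0$, and convexity gives $\langle H^k,X^k\rangle\ge f(x^k)-f(0)$. By (8) and (17),

$$V_{k+1}-V_k\le-2f(x^{k+1})+2f(0)+Ct\big(f(x^k)+f(x^{k+1})\big).$$

Take $Ct\le1/2$ and sum over $k$. Since $V\ge0$, we get $\liminf f(x^k)\le2f(0)$. Put $F=2f(0)+1$. The proof of Theorem 3.5 applies unchanged from any index at which $f(x^k)\le F$. □

## 4. Nonconvergence with equal steps

We now take $s_i=s$ and consider Potts denoising on a weighted graph,

$$\Phi(x)=\tfrac12\|x-b\|^2+\sum_{\text{edges }uv}w_{uv}|x_u-x_v|_0. \tag{18}$$

Here $K$ is the incidence matrix. Every run is bounded, because $q^k$ is bounded by (4) and

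$$(1+t)x^{k+1}=x^k+t(b-K^\top q^{k+1}). \tag{19}$$

We resolve ties in favour of $y=0$. Write $R_T(v)=v$ if $|v|\le T$, and $R_T(v)=0$ otherwise. The second case is called a *reset*.

The example has a mechanical description. A light group of vertices is tied to a heavy one and sits between two other groups. The data slowly bring it within threshold distance of the lower group. It then swings down and up, receives a larger impulse from the upper group, and is stopped by a reset. A set of weak edges damps the remaining vibration, and the process starts again.

### 4.1. A reduced system

On signals that are constant on each group, (2) will reduce to

$$\begin{aligned}P_1^+&=R_T(P_1+\tau\bar Z),&P_2^+&=R_\mu(P_2+\tau\bar Z),\\ F_1^+&=R_2(F_1+2+2\tau\bar M_1),&F_2^+&=R_8(F_2+8+2\tau\bar M_2),\end{aligned} \tag{20}$$

$$\begin{aligned}Z^+&=Z-\tau\big(G^++\eta S^++\varepsilon\varepsilon'\tau Z^+\big),\\ M_1^+&=M_1-\tau\big(G^++\eta F_1^++\varepsilon+\varepsilon\varepsilon'(1+\tau M_1^+)\big),\\ M_2^+&=M_2-\tau\big(-G^++\eta F_2^+-5\varepsilon+\varepsilon\varepsilon'(4+\tau M_2^+)\big).\end{aligned} \tag{21}$$

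Here $S=P_1+P_2$ and $G=S+F_1-F_2$, and a bar denotes extrapolation as in (2). The parameters $\tau,\varepsilon,\varepsilon'$ will be small, with no relation assumed among them. Index $k$ corresponds to *time* $k\tau$. We also use

$$\nu=M_1-\frac Z{1+\eta},\qquad\zeta=M_1+M_2+4\nu.$$

The swing is described by the limit system

$$\dot S=Z,\quad\dot Z=-G-\eta S,\quad\dot M_1=-G-\eta F_1,\quad\dot M_2=G-\eta F_2. \tag{22}$$

In (22), $F_1\in[0,1]$ and $F_2\in[0,4]$ are measurable functions. Each $F_j$ takes its largest value where $M_j<0$ and vanishes where $M_j>0$. A *pulse from $\xi$* is a solution that starts at $S=Z=M_1=0$, $M_2=\xi$ and has $F_1=1$ on an initial time interval.

**Lemma 4.1.** *There are rationals $\eta\in(0,1/2)$ and $T>8$, and positive numbers $\xi_*,\nu_*,\delta,\delta'$ with $\delta+7\nu_*<\xi_*/2<1$, such that the following holds for $|\xi-\xi_*|\le\delta$. The pulse from $\xi$ reaches $|S|=T$ in uniformly bounded time, and it is unique until slightly after this first happens. At that time $S=T$, the numbers $Z,M_1,M_2$ are positive, and*

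$$|Z|<\nu_*/10,\qquad|\nu-\nu_*|<\nu_*/10,\qquad|\zeta-\xi_*|<\delta-\delta'. \tag{23}$$

*Proof.* First let $\eta=0$, $0<\xi<2$ and $r=\sqrt{4-\xi^2}$. Then $M_1=Z$ and $M_2=\xi-Z$. The point $(Z,S)$ rotates with unit angular speed about $(0,F_2-F_1)$, and the pulse has four phases.

| Phase | $(F_1,F_2)$ | Final value of $(Z,S)$ |
|---|---|---|
| 1 | $(1,0)$ | $(0,-2)$ |
| 2 | $(0,0)$ | $(\xi,-r)$ |
| 3 | $(0,4)$ | $(\xi,8+r)$ |
| 4 | $(0,0)$ | $\big(0,\sqrt{\xi^2+(8+r)^2}\big)$ |

Phase 1 lasts $D_1=\pi$, and phase 3 lasts $D_2=2\arctan\frac{4+r}\xi$. At the three changes of phase we have, respectively, $\dot M_1\ge1$, $\dot M_2\le-r$ and $\dot M_2\ge4$, for every admissible value of the switching force. The crossings are therefore transversal. For small $\eta$ the pulse remains unique through these crossings, and $D_1,D_2$ are smooth functions of $(\xi,\eta)$.

By (22), $\dot\nu=\frac\eta{1+\eta}(F_2-F_1)-\eta F_1$ and $\dot M_1+\dot M_2=-\eta(F_1+F_2)$. So $\nu$ and $\zeta$ are constant in phase 4, with

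$$\nu=\eta(4D_2-2\pi)+O(\eta^2),\qquad\zeta=\xi+\eta\,\psi(\xi,\eta),$$

where $\psi$ is smooth and $\psi(\xi,0)=12D_2-9\pi$.

At $\eta=0$ the function $D_2$ has negative derivative on $(0,2)$. It decreases from $\pi$ to $2\arctan2<3\pi/4$. Hence $\psi(\cdot,0)$ has a zero with negative derivative, and $4D_2-2\pi=\pi$ there. Fix a small rational $\eta>0$. By the implicit function theorem, the map $\xi\mapsto\zeta$ has a fixed point $\xi_*$ with derivative in $(0,1)$. The corresponding value $\nu_*=\pi\eta+O(\eta^2)$ lies in $(0,\xi_*/20)$.

Since $\nu_*>0$, we have $M_1>0$ throughout phase 4, until $Z$ reaches $0$. The strict maximum of $|S|$ over the pulse is attained at that moment. Choose a rational $T$ so slightly below this maximum that $S$ reaches $T$ in the interior of phase 4, with $0<Z<\nu_*/10$. These properties persist for $|\xi-\xi_*|\le\delta$ if $\delta$ is small. The contraction at $\xi_*$ then provides $\delta'$. □

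Fix these constants. Consider an index $k\ge1$ of (20)–(21) at which $F_1=F_2=0$. We call it

* *resting* if $|P_1|\le\mu$ and (23) holds;
* *ready* if $\bar M_1\le0$, $\max\{|Z|,|P_1|,|M_1|\}\le5\mu$ and $|M_1+M_2-\xi_*|\le\delta$.

**Lemma 4.2.** *There are a rational $\mu>0$ and $\omega,C_0>0$ with the following property for all $\tau,\varepsilon,\varepsilon'\in(0,\omega]$ and $\theta\in[0,1]$. After a resting index, $|Z|,|M_1|,|M_2|\le C_0$ forever, and each of the relations $F_1=0$ and $F_1\ge1$ holds infinitely often.*

*Proof.* We show that ready and resting indices follow one another. As long as $M_1$ is bounded and $\tau$ is small, (20) gives $F_1^+=2+O(\tau)$ if $F_1=0$ and $\bar M_1\le0$, and $F_1^+=0$ otherwise. The same holds for $F_2$ and $M_2$, with $8$ in place of $2$.

*Step 1: from ready to resting.* Take any sequence of solutions that start at ready indices, with $\mu,\tau,\varepsilon,\varepsilon'\to0$. The variables in (20) are bounded by their thresholds. So the linear interpolants of $Z,M_1,M_2$ are uniformly Lipschitz on bounded time intervals, and so is that of $P_1$ until its first reset. Pass to a subsequence along which these converge uniformly and $F_1,F_2$ converge weakly. We have $P_2\to0$, and each $F_j$ is nonzero at most every second step. By the preceding paragraph, the limit solves (22) up to the limit of the first reset times.

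We check that the limit is a pulse. While $|S|\le1/8$ and $F_2=0$, a step with $F_1^+=0$ changes $M_1$ by at most $\tau/4$. A step with $F_1^+\ne0$ lowers it by at least $3\tau/2$. At the ready index $\bar M_1\le0$, hence $M_1\le\tau/4$. Two steps later $F_1=0$, $M_1\le-\tau$ and $\bar M_1<0$, so the pattern repeats. It lasts for a time bounded away from zero, and the limit has $F_1=1$ initially.

This pulse crosses $S=T$ with positive speed, whereas $|P_1|\le T$ always. So the first reset time of $P_1$ converges to the crossing time. The inequalities in Lemma 4.1 are strict, and the index of that reset is therefore eventually resting. Since the sequence was arbitrary, a ready index is followed by a resting one within bounded time whenever $\mu,\tau,\varepsilon,\varepsilon'$ are all small.

Fix such a rational $\mu$, with $\mu<\min\{\delta',\nu_*\}/100$. From now on $\omega$ is small in terms of $\mu$.

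*Step 2: damping.* Start at a resting index, and follow the solution while $F_1=F_2=0$. Then $\bar Z=Z-\theta\tau\big((1+\eta)S+\varepsilon\varepsilon'\tau Z\big)$. A step without a reset of $P_1$ or $P_2$ preserves $P_1-P_2$. It acts on $v=(Z,S)$ by a matrix $W$ with

$$Wv=v+\tau\big(-(1+\eta)S,\,2Z\big)+O(\tau^2\|v\|),\qquad\det W=\frac{1-2\theta(1+\eta)\tau^2}{1+\varepsilon\varepsilon'\tau^2}\le1.$$

Define

$$\mathcal E=\frac{\det(v,Wv)}{2\tau}+\frac{1+\eta}2(P_1-P_2)^2=(1+O(\tau))\big(Z^2+(1+\eta)(P_1^2+P_2^2)\big).$$

Since $\det(Wv,W^2v)=\det W\cdot\det(v,Wv)$, such a step does not increase $\mathcal E$. A reset of $P_2$ lowers $\mathcal E$ by at least $\mu^2-O(\tau)\ge\mu^2/2$. By induction $|Z|,|P_1|\le\nu_*/8$, so $P_1$ is never reset, and $P_2$ is reset at most $C/\mu^2$ times.

Within time $C/\mu^2$ there is therefore a window of length $2\pi$ without resets. In this window $(Z,S)$ follows, up to $O(\tau)$, a full turn of an ellipse $2Z^2+(1+\eta)S^2=\text{const}$. But $S-2P_2$ is constant and $|P_2|\le\mu$, so $S$ varies by at most $4\mu$. Thus $|S|\le2\mu+O(\tau)$ along the turn, and $\mathcal E\le18\mu^2+O(\tau)$. From then on $|Z|,|P_1|\le5\mu$.

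*Step 3: from resting to ready.* While $F_1=F_2=0$, (21) gives

$$\nu^+-\nu=-\tau\varepsilon\big(1+\varepsilon'(1+\tau\nu^+)\big),\qquad\zeta^+-\zeta=-\tau\varepsilon\varepsilon'(9+\tau\zeta^+).$$

So $\nu$ decreases at a rate between $\varepsilon$ and $2\varepsilon$, and $\zeta$ changes by $O(\varepsilon')$ in total before $\bar M_1$ reaches $0$. Meanwhile $M_2=\zeta-5\nu-Z/(1+\eta)>\xi_*/2$, so $F_2$ stays zero.

For $\varepsilon\ll\mu^2$, the damping of Step 2 is complete while still $M_1>\nu_*/2$. At the first later index with $\bar M_1\le0$ we have $M_1=O(\tau)$ and $|\nu|\le10\mu$. Hence

$$|M_1+M_2-\xi_*|\le\delta-\delta'+40\mu+O(\varepsilon')\le\delta,$$

and this index is ready.

Thus there are infinitely many ready indices, each with $F_1=0$ and $F_1^+\ge1$. The bound $C_0$ follows from Steps 2 and 3 and from the bounded duration in Step 1. □

### 4.2. The counterexample for PDHG

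**Theorem 4.3** (Nonconvergence result)**.** *There are a graph with positive rational weights and a vector $b$ with the following property. For all $\theta\in[0,1]$ and all $s,t>0$ with $st\|K\|^2\le4$, scheme (2) for (18) has a bounded run, with $q^0=0$, for which $\{x^k\}$ does not converge. If $s\ge1/2$, no cluster point of this sequence is critical for $\Phi$.*

*Proof.* The graph has two components.

*Small $s$.* The first component is one edge of weight $1$, with data $0$ and $2$. If $x^k$ converges, then so does the multiplier of this edge, by (19). By (4) and (19), the limit is either closed with $|q|=1\le\sqrt{2s}$, or open with $|y|=2\ge\sqrt{2/s}$. Both cases require $s\ge1/2$. So no run converges for $s<1/2$.

*The second component.* Let $s\ge1/2$. Decrease $\omega$ so that $\omega C_0\le1/100$. Choose, in this order:

* a number $\beta\ge\max\{4,2/\omega\}$;
* an integer $N\ge2\beta/\omega$ such that $N$ and $\eta N$ are even integers;
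* an integer $n\ge\max\{4N,2N/\omega^2\}$.

Take the complete graph on $n$ vertices, so that $\|K\|^2=n$. Split its vertices into a group $\mathcal H$ of size $\eta N$, groups $\mathcal A,\mathcal B,\mathcal C$ of size $N$, and the remainder $\mathcal D$. On these five groups $b$ takes the values $0,0,\beta,5\beta,10\beta$.

Divide each of $\mathcal H$ and $\mathcal A$ into a first and a second half. An $\mathcal H\mathcal A$ edge has weight $T^2$ if it joins corresponding halves, and $\mu^2$ otherwise. The $\mathcal H\mathcal B$ edges have weight $1$, the $\mathcal H\mathcal C$ edges have weight $16$, and all other edges have weight $1/4$. None of this depends on $s,t,\theta$. The numbers

$$\tau=\sqrt{stN/2},\qquad\varepsilon=\frac\beta N\sqrt{2/s},\qquad\varepsilon'=\frac1\beta\sqrt{2/s}$$

all lie in $(0,\omega]$.

*Reduction.* For $x$ constant on each group, write

$$x_{\mathcal H}-x_{\mathcal A}=\sqrt{2/s}\;\tau Z,\quad x_{\mathcal H}-x_{\mathcal B}=\sqrt{2/s}\,(1+\tau M_1),\quad x_{\mathcal C}-x_{\mathcal H}=\sqrt{2/s}\,(4+\tau M_2).$$

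Orient the edges so that these differences are entries of $Kx$. Let the multipliers on the four kinds of edges listed above be $\sqrt{2s}$ times $P_1$, $P_2$, $F_1/2$, $F_2/2$, and let all others vanish. Then $K^\top q$ is constant on each group. Its values on $\mathcal H,\mathcal A,\mathcal B,\mathcal C,\mathcal D$ are

$$\tfrac N2\sqrt{2s}\,\big(G,\,-\eta S,\,-\eta F_1,\,\eta F_2,\,0\big).$$

Substitution into (4) and (19) gives exactly (20)–(21), as long as the other multipliers remain zero.

Start with $q^0=0$, $Z=0$, $M_1=\nu_*$, $M_2=\xi_*-5\nu_*$ and $x_{\mathcal D}=10\beta$. Let the mean of $x^0$ over $\mathcal H\cup\mathcal A\cup\mathcal B\cup\mathcal C$ equal that of $b$. By (19), this mean and $x_{\mathcal D}$ are preserved. Index $1$ is resting when $\omega$ is small, so Lemma 4.2 applies.

We verify that the other multipliers stay zero. Inside a group, all differences vanish. The extrapolated values on $\mathcal A,\mathcal B,\mathcal C$ differ by more than $\frac12\sqrt{2/s}$, which is the threshold for weight $1/4$. So the edges between these groups stay open. Finally, the values outside $\mathcal D$, extrapolated or not, lie within $6\sqrt{2/s}\le12$ of each other and have mean at most $5\beta$. So the edges leaving $\mathcal D$ stay open as well.

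*Conclusion.* By Lemma 4.2, $F_1$ does not converge. Hence neither does $K^\top q^k$, nor, by (19), $x^k$.

At a cluster point, no edge with zero difference leaves $\mathcal B$ or $\mathcal C$. If the point were critical, summing (3) over each of these groups would give $x_{\mathcal B}=\beta$ and $x_{\mathcal C}=5\beta$. This contradicts $x_{\mathcal C}-x_{\mathcal B}\le12<4\beta$. □

### 4.3. ADMM and the unweighted model

For a penalty $g$, ADMM with parameter $s$ minimizes

$$f(x)+g(y)+\langle\ell,Kx-y\rangle+\tfrac s2\|Kx-y\|^2$$

first in $y$ and then in $x$. It then sets $\ell^{k+1}=\ell^k+s(Kx^{k+1}-y^{k+1})$.

**Corollary 4.4.** *On the problem of Theorem 4.3, ADMM has, for every $s>0$, a bounded run for which $\{x^k\}$ does not converge.*

*Proof.* Put $q^0=\ell^0$ and $q^{k+1}=\ell^k+s(Kx^k-y^{k+1})$. Then $\ell^{k+1}=q^{k+1}+sK(x^{k+1}-x^k)$. So $y$ and $q$ obey (2) with $\theta=1$, and

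$$x^{k+1}-b+K^\top q^{k+1}+sK^\top K(x^{k+1}-x^k)=0.$$

Let $x^0$ have the same mean as $b$ on each component, as it may in the run above. These means are preserved. On a complete component with $n'$ vertices, $K^\top K$ multiplies vectors of mean zero by $n'$. There ADMM coincides with (2) for $t=1/(sn')$, and the proof of Theorem 4.3 applies to each component. □

**Corollary 4.5.** *There is a problem $\frac\lambda2\|x-b\|^2+\|Kx\|_0$ on $\mathbb R^7$ with the following property. For all $\theta\in[0,1]$ and $st\|K\|^2\le4$, there is a nonempty open set of points $x^0$ from which the run with $q^0=0$ is bounded and $\{x^k\}$ does not converge.*

*Proof.* Restrict the problem of Theorem 4.3 to the signals that are constant on the five groups. Together with the isolated edge, these form a space of dimension $7$. In orthonormal coordinates, the restriction changes neither $\|K\|$ nor the runs considered above. Small changes of $x^0$ keep index $1$ resting and keep the edges leaving $\mathcal D$ open.

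Write the weights as $n_e/\lambda$ with positive integers $n_e$ and $\lambda$. Replace row $K_e$ by $n_e$ copies of $K_e/\sqrt{n_e}$, each of weight $1/\lambda$. By (4), this preserves the sequence $x^k$, and it also preserves $K^\top K$. Finally, multiplying the objective by $\lambda$ replaces $(s,t)$ by $(\lambda s,t/\lambda)$. □

**Remark 4.6.** With $\theta=0$ and $st\|K\|^2<1/2$, these runs satisfy all the hypotheses of [1, Theorem 3.7] and violate its conclusion. With $\theta=1$ and graded dual steps, Theorem 3.6 gives linear convergence on the same problems from every starting point.

## 5. Conclusions

For $\ell_0$ problems with a general matrix, no choice of equal constant steps in the range $st\|K\|^2\le4$ guarantees precompact convergence of PDHG, and no fixed penalty guarantees it for ADMM. With full extrapolation, graded constant dual steps and a small primal step, convergence does hold for every matrix. For least squares with $c=0$ it is global and linear.

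The positive result is an existence theorem, and the ratio $d_1/d_m$ produced by the proof can be exponentially large in $m$ or worse. The counterexample uses a dense weighted graph. We have not determined how mild the grading can be, nor whether equal steps can fail on a pixel grid with equal weights.
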